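\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\lc}{lc}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\col}{col}
\begin{document}

\title{Unmixing Shifted Low-Rank Structures\\ from the Fewest Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A video of several moving objects can be written as a sum of low-rank matrices whose frames are displaced by unknown transformations. The same model describes transported modes in a fluid and delayed sources in a sensor array. It is usually fitted by local search. We determine how many frames it needs, and give global polynomial-time algorithms for it. Let $K$ be the sum of the ranks. 1) For translations, $K$ frames are consistent with every motion, whereas from $K+1$ frames a deterministic polynomial-time algorithm finds the number of objects, their ranks, their trajectories and their coefficients exactly. The objects may overlap everywhere and may occur several times in a frame. We assume that translates of their textures are linearly independent, that the coefficients are in general position, and that the positions satisfy an explicit condition which a small random jitter enforces. No statistical or sparsity assumption is placed on the textures. 2) Under deterministic incoherence conditions that call for polynomially more frames, a second algorithm handles non-commuting transformations, adversarial sparse outliers and dense noise.
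\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{low-rank} matrix can be separated exactly and efficiently from a sparse one when the two are incoherent \cite{CSPW,CLMW}. In a video this separates the background from whatever moves, but it does not tell the moving objects apart. For that task Zhou and Tao \cite{ZT} proposed shifted subspace tracking (SST),
\begin{equation}\label{E:SST}
X=\sum_{i=1}^k L(i)\circ\tau(i)+S+G,\qquad {\rm rank}\,L(i)\le r_i .
\end{equation}
Here $\tau(i)$ applies an unknown transformation to each frame of $L(i)$, $S$ is sparse and $G$ is noise. They extract one motion at a time by alternating minimization, and give no guarantee for this model. The case $k=1$ is batch image alignment \cite{RASL}. For translations the model is also known as shifted factor analysis \cite{HHL}, shifted proper orthogonal decomposition \cite{sPOD} and anechoic demixing \cite{OG}. All of these raise the same two questions: when does $X$ determine its components, and can they be found without an exponential search over trajectories? Earlier theory falls short in three ways.

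First, guarantees for separating delayed sources rely on properties of the sources, such as statistical independence \cite{YW,HAG} or disjoint time-frequency supports \cite{YR}. Convolutive nonnegative factorization relies on separability \cite{DG}. Overlapping objects that resemble each other need have none of these properties.

Second, the deterministic theory is complete only for one source. The cross-relation method identifies coprime channels from two observations of one arbitrary, sufficiently rich signal \cite{XLTK}. For several sources, subspace methods find the space spanned by the channels over the rational functions. They leave a matrix ambiguity that mixes the sources \cite{GL}, and removing it is exactly the unmixing problem.

Third, one may regard all translates of all textures as a dictionary. Provable dictionary learning \cite{AGM,AV,NW} and its convolutional form \cite{HA} use many samples, at least some of which have random supports. Trajectories are not random supports, and frames may be scarce.

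\subsection{Main Contributions}

Put $K=r_1+\dots+r_k$. Our main result is that, for translations, \emph{the least number of frames at which unmixing is possible is $K+1$, and a polynomial-time algorithm attains it} (Theorems \ref{T:main} and \ref{T:opt}). In the language of source separation, $K+1$ sensors separate $K$ arbitrarily dependent sources through unknown sparse multipath channels in general position. We know of no earlier polynomial-time guarantee for (\ref{E:SST}) with $k\ge2$ and deterministic textures and coefficients.

The algorithm starts, as subspace methods do, with a filter bank that annihilates the frames. The new step is to read the objects off this filter bank. Its lowest-order terms are governed by a spanning tree on frames and objects. The orders to which the filters agree reveal the objects and their ranks. Each trajectory can then be peeled off term by term. A term may first be attributed to the wrong frame, but every such mistake surfaces at its own recognizable order and is corrected without backtracking.

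Our second result (Theorem \ref{T:robust}) treats the full model (\ref{E:SST}), with $S$ and $G$, when the transformations come from a known finite set of pixel permutations.

Theorem \ref{T:main} is a statement about exact arithmetic, and the exponents in Theorem \ref{T:robust} are not optimized. Continuous families of affine maps and homographies remain open.

Section II sets up the model. Section III gives the algorithm for $K+1$ frames, and Section IV the robust algorithm. The proofs are in Appendices I--III. Frames are columns throughout.

\section{Shifted Low-Rank Decomposition}

\subsection{Model}

Let $T_1,\dots,T_d$ be known commuting invertible $p\times p$ matrices, and write $T^\sigma=T_1^{\sigma_1}\cdots T_d^{\sigma_d}$ for $\sigma\in\Z^d$. The main example is translation of a periodic image by one pixel, or by a fixed fraction of a pixel, along each axis.

Object $i\in[k]$ has a matrix of \emph{textures} $B_i\in\R^{p\times r_i}$. An \emph{occurrence} $e$ consists of an object $i(e)$, a frame $j(e)$, an integer position $\tau_e\in[0,\Delta]^d$ and a nonzero coefficient $a_e\in\R^{r_{i(e)}}$. Occurrences of one object in one frame have different positions. We observe
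\begin{equation}\label{E:model}
x_j=\sum_{e:\,j(e)=j}T^{\tau_e}B_{i(e)}a_e,\qquad j=1,\dots,n.
\end{equation}
The terms of object $i$ form its \emph{component}. SST is the case in which each object occurs once in each frame.

The components do not change if $(B_i,\tau_e,a_e)$ is replaced by $(T^\sigma B_iQ^{-1},\tau_e-\sigma,Qa_e)$ for all occurrences of object $i$. Recovery is always meant up to such changes and the order of the objects.

Let $C(z)$ be the $n\times K$ polynomial matrix whose block in row $j$ and object $i$ is $\sum z^{\tau_e}a_e^T$, summed over the occurrences of $i$ in frame $j$. Then (\ref{E:model}) reads $x=C(T)b$, where $x$ stacks the frames and $b$ stacks the $K$ textures.

\subsection{Conditions}

Order $\Z^d$ lexicographically. In this subsection only the first $K+1$ frames and their occurrences are considered. An \emph{assignment omitting $j$} is a set of $K$ occurrences, one from each frame other than $j$, of which exactly $r_i$ belong to object $i$. Its cost is the sum of its positions. Let $\mu_j$ be the least cost, and define
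\begin{equation}\label{E:slack}
\nu_i=\min_{e:\,i(e)=i}(\tau_e+\mu_{j(e)}),\qquad
\delta_e=\tau_e+\mu_{j(e)}-\nu_{i(e)}\ge0 .
\end{equation}
Call $e$ \emph{tight} if $\delta_e=0$, and \emph{slack} otherwise.

\begin{itemize}
\item[(H1)] \emph{Textures.} The columns of the matrices $T^\sigma B_i$, for $i\in[k]$ and integer $\sigma\in[0,(K+1)\Delta]^d$, are linearly independent.
\item[(H2)] \emph{Coefficients.} Any $r_i$ coefficients of object $i$ are linearly independent. Object $i$ occurs at least $r_i+2$ times, and for every $j$ there is an assignment omitting $j$.
\item[(H3)] \emph{Positions.} Each $\mu_j$ is attained by only one assignment. Different multisets of at most two slack occurrences have different sums of $\delta_e$.
\end{itemize}

For SST with $k\ge2$, the second sentence of (H2) is automatic. Objects of constant appearance ($r_i=1$, $a_e=1$) then satisfy (H2). The other two conditions hold typically.

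\begin{proposition}\label{P:generic}
{\rm(\textbf{The conditions are typical})}.
(a) Fix the objects and frames of $E$ occurrences as in (H2). If the positions are independent and none takes any one value with probability above $\varphi$, then (H3) fails with probability at most $2(E+1)^4\varphi$.

(b) Let $T_1,\dots,T_d$ be the band-limited translations by $1/q$ pixel on $\Z_N^d$, with $N$ odd and $q\ge1$. If $N\ge K((K+1)\Delta+1)$, then almost all textures satisfy (H1).
\end{proposition}

Thus any trajectories satisfy (H3) with high probability after a jitter of polynomially many grid steps. On a polynomially fine grid this is less than one pixel.

\section{Exact Unmixing from $K+1$ Frames}

\subsection{The Peeling Algorithm}

For a nonzero Laurent polynomial $f$, let $v(f)$ be its lowest exponent and $\lc(f)$ the coefficient there. We call $v(f)$ the \emph{order} of $f$, and put $v(0)=\infty$ and $v(f/g)=v(f)-v(g)$. A \emph{term} is an expression $cz^\delta f_m$, and $m$ is its \emph{label}.

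\medskip
\noindent\textbf{Algorithm 1 (Peeling).} Input: the frames, $T_1,\dots,T_d$ and $\Delta$.
\begin{enumerate}
\item \emph{Annihilator.} For $m=1,2,\dots$, solve the linear system $\sum_{j\le m}h_j(T)x_j=0$ for polynomials $h_j$ with exponents in $[0,(m-1)\Delta]^d$. Stop at the first nonzero solution. Set $K=m-1$ and $f_j=h_j/(\lc(h_j)z^{v(h_j)})$.
\item \emph{Objects.} Create one object for each value $\gamma$ taken by $v(f_j-f_l)$, $j\ne l$. Exactly one class of the equivalence relation $v(f_j-f_l)\ge\gamma$ splits under the finer relation $v(f_j-f_l)>\gamma$. Call its parts $P_0,\dots,P_r$. The object has rank $r$.
\item \emph{Peeling.} For each object and each $s=1,\dots,r$, start a list with the terms $f_j$ and $-f_l$, for any $j\in P_s$ and $l\in P_0$. While the sum $F$ of the list is nonzero, do the following. If changing one label raises $v(F)$, change it; the first two labels must stay in $P_s$ and $P_0$ respectively. Otherwise append $-\lc(F)z^{v(F)}f_1$.
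\item \emph{Occurrences.} A final term $cz^\delta f_m$ of run $s$ gives an occurrence in frame $m$ at position $\delta-v(h_m)$. The $s$th coordinate of its coefficient is $c/\lc(h_m)$. Coordinates supplied by no term are zero.
\item \emph{Other frames.} For $t>K+1$, find a nonzero annihilator $h'$ of the frames $1,\dots,K,t$ with exponents in $[0,K\Delta]^d$. Row $t$ of $C$ is $-\sum_{j\le K}h'_jC_j/h'_t$, where $C_j$ denotes row $j$. Finally solve $x=C(T)b$.
\end{enumerate}

For example, take two objects of constant appearance with trajectories $(0,0,0)$ and $(0,2,5)$. An annihilator is $h=(-z^2f_1,f_2,-f_3)$, with $f_1=1-z^3$, $f_2=1-z^5$ and $f_3=1-z^2$. For $\gamma=2$ the parts are $\{1,2\}$ and $\{3\}$. From the wrong start $f_1-f_3=z^2-z^3$, the algorithm appends $-z^2f_1$ and reaches $-z^3+z^5$. Changing the first label gives $f_2-f_3-z^2f_1=0$, which Step 4 reads as the static object.

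\subsection{Guarantees}

\begin{theorem}\label{T:main}
{\rm(\textbf{Exact recovery})}. Let $n\ge K+1$ and assume (H1)--(H3). Algorithm 1 recovers $k$, the ranks, and the frame, position and coefficient of every occurrence, using a number of arithmetic operations and comparisons polynomial in $n$, $p$ and $d$. If $C(T)$ is injective, as it is for almost all coefficients, the algorithm also recovers every component.
\end{theorem}

Frames after the first $K+1$ need not satisfy any general position condition. If $C(T)$ is not injective, the textures are ambiguous even when all positions and coefficients are given.

The next theorem shows that no frame can be spared. It also shows that the decomposition is unique among competitors that need not satisfy (H1)--(H3).

\begin{theorem}\label{T:opt}
{\rm(\textbf{Sharp threshold})}. Let each of $k\ge2$ objects occur once in each frame.

(a) If $n\le K$, then for \emph{every} choice of trajectories and almost all coefficients, every $X$ has a representation (\ref{E:model}).

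(b) If $n=K+1$ and (H1) and (H3) hold, then for almost all coefficients the following is true. In any representation of $X$ with total rank at most $K$, positions in $[0,\Delta]^d$ and at most one occurrence per object and frame, the objects can be grouped so that their components add up to the true ones.
\end{theorem}

\subsection{Two Consequences}

\emph{Real shifts of any size.} Let the textures lie in $L^2(\R^d)$ and have linearly independent translates, and let the positions be arbitrary points of $\R^d$. The frames determine their annihilators among finite sums $\sum c_\sigma z^\sigma$ with real exponents. The analysis of Steps 2--4 uses only that the exponents form an ordered abelian group. Hence two such models that satisfy (H2) and (H3) and produce the same frames have the same occurrences. Here (H3) holds for almost all positions. We claim no running time in this setting.

\emph{Outliers.} For pixel translations and known $K$, Step 1 may be restricted to any window of pixels on which (H1) still holds. Suppose that $m$ such windows read disjoint parts of the first $K+1$ frames, and that fewer than $m/2$ entries of these frames are corrupted. Then most windows return the true annihilator up to a rational factor. A majority vote therefore still gives the exact positions and coefficients in these frames.

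\section{Unmixing with Outliers and Noise}

\subsection{Model and Conditions}

Let $\Sigma$ be a known finite set of $p\times p$ permutation matrices that contains $I$ and is closed under inversion. Its elements need not commute. Write $\Sigma^m$ for the set of products of $m$ elements. We observe
\[
x_j=\sum_{i=1}^kg_{ij}B_ia_{ij}+s_j+\xi_j,\qquad g_{ij}\in\Sigma,
\]
where $s_j$ and $\xi_j$ are the columns of $S$ and $G$. The first frame is the reference, so $g_{i1}=I$. We normalize so that $\avg_ja_{ij}a_{ij}^T=I$ and $\|B_i\|\le1$.

Let $A_i$ have rows $a_{ij}^T$, and put $L_i=B_iA_i^T$. For a tuple $D=(D_1,\dots,D_k)$ of $p\times n$ matrices, let $\mathcal GD$ be the matrix whose column $j$ is the sum over $i$ of $g_{ij}$ times column $j$ of $D_i$. Thus $X=\mathcal GL+S+G$. A \emph{line} is either a frame or a \emph{track}, which is the set of $n$ entries visited by one pixel $u$ under $g_{i1},\dots,g_{in}$. Each entry lies on $k+1$ lines.

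Let $M\ge\max(K,2)$. The conditions are deterministic.
\begin{itemize}
\item[(A1)] $M^{-1}\le\|a_{ij}\|\le M$, and $\avg_j\langle u,a_{ij}\rangle^2\langle u',a_{ij}\rangle^2\ge M^{-1}$ for all unit vectors $u,u'$.
\item[(A2)] The rows of $B_i$ have norm at most $M/\sqrt p$. There are unknown matrices $Y_i$ with $\|Y_i\|\le M$, $Y_i^TB_i=I$, and $\|Y_i^TgB_l\|\le\epsilon$ for all $g\in\Sigma^4$ with $(l,g)\ne(i,I)$.
\item[(A3)] $\|\avg_j(g_{ij}^{-1}g_{lj}B_l)(g_{ij}^{-1}g_{lj}B_l)^T\|\le\epsilon$ for $l\ne i$.
\item[(A4)] $S$ occupies at most a fraction $\epsilon$ of every line, and $\|\xi_j\|\le\epsilon$.
\item[(A5)] $\avg_j\|\sum_ig_{ij}Z_ia_{ij}\|^2\ge M^{-1}\sum_i\|Z_i\|_F^2$ for all $Z_i\in\R^{p\times r_i}$.
\end{itemize}

Condition (A2) says that a linear filter could locate each object if the textures were known. The textures themselves may be strongly correlated. Condition (A3) says that each object blurs out when the camera follows another.

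Suppose, for instance, that the columns of all $gB_i$, $g\in\Sigma^4$, form a matrix of full column rank with singular values in $[M^{-1},M]$. Then the $Y_i$ exist. Moreover (A3) holds once no relative position $g_{ij}^{-1}g_{lj}$ is kept for more than a fraction $\epsilon/M^2$ of the frames. This includes distinct constant velocities observed for $n\ge M^2/\epsilon$ frames without wrapping around.

Condition (A5) says that the textures are stably determined when everything else is given.

\subsection{Algorithm and Guarantee}

Put $\eta=\epsilon^{1/6}$. Let $\mathcal H$ keep an entry of a matrix if it is among the $2\lfloor\epsilon|\lambda|\rfloor$ largest in magnitude on every line $\lambda$ through it, and set it to zero otherwise. Ties are broken in a fixed order.

\medskip
\noindent\textbf{Algorithm 2 (Robust unmixing).} Input: $X$, $\Sigma$ and $M$.
\begin{enumerate}
\item \emph{Regression.} Clip the entries of $x_j$ at $\pm M^3/\sqrt p$ to get $\bar x_j$. For each frame $t$, minimize $\avg_j\|c_j\|_2^2$ over $c_j\in\R^{\Sigma^2}$ subject to
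\[
\|c_j\|_1\le M^3,\qquad \Big\|\bar x_t-\avg_j\sum_gc_j(g)\,g\bar x_j\Big\|\le\epsilon^{1/3}.
\]
\item \emph{Frame subspaces.} Let $\hat\Pi_t$ project onto the eigenvectors of $R_t=\avg_j\sum_gc_j(g)^2(g\bar x_j)(g\bar x_j)^T$ with eigenvalue above $\sqrt\eta$.
\item \emph{Trajectories.} For $g\in\Sigma$ put $\hat N_{t,g}=(I-\hat\Pi_1)+g^{-1}(I-\hat\Pi_t)g$. Its near-kernel is the span of its eigenvectors with eigenvalue below $\sqrt\eta$. Choose a frame $t$ with the most nonzero near-kernels, and call them $U_1,\dots,U_k$. Take $g_{ij}$ to be the $g$ for which $\hat N_{j,g}$ has norm at most $\sqrt\eta$ on $U_i$.
\item \emph{Refinement.} Let $L^0$ be the least squares fit of $\mathcal GL$ to the clipped data with $\col L_i\subseteq U_i$. Given $L^m$, put $S^m=\mathcal H(X-\mathcal GL^m)$. Minimize $\|X-S^m-\mathcal GD\|_F$ over the tangent space at $L^m$ to the tuples of ranks $r_i=\dim U_i$. Truncate each $D_i$ to rank $r_i$ to get $L^{m+1}$.
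\end{enumerate}

Step 1 computes a version, with transformations, of the shape interaction matrix \cite{CK}. Intersecting subspaces obtained from weighted covariances is an idea of \cite{NW}. The operator $\mathcal H$ is adapted from \cite{YPCC}, and tangent space iterations for robust PCA appear in \cite{CCW}.

\begin{theorem}\label{T:robust}
{\rm(\textbf{Robust recovery})}. There is an absolute constant $c_0$ such that the following holds with $\epsilon=M^{-c_0}$. Under (A1)--(A4), Algorithm 2 finds $k$, the ranks and all $g_{ij}$ exactly, in time polynomial in $n$, $p$, $|\Sigma|$ and $M$. If (A5) also holds, then
\[
\|L^m-L\|_F\le2^{-m}\sqrt n+M^{c_0}\|G\|_F\qquad\text{for all }m\ge0 .
\]
\end{theorem}

The outliers have arbitrary values, and their admissible fraction depends only on $M$. When $G=0$ the iterates converge linearly to the exact components.

\section*{Appendix I: Analysis of Peeling}

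We prove Theorem \ref{T:main}. We use repeatedly that a nonempty sum of nonzero functions with distinct orders is nonzero, and has the same lowest term as its summand of least order. Until the last subsection, $C$ is restricted to the first $K+1$ frames.

\subsection*{A. The annihilator}

\begin{lemma}\label{L:ann}
Step 1 stops at $m=K+1$. There is $\sigma\in\Z^d$ with $v(h_j)=\mu_j+\sigma$ for all $j$. With $\alpha_e=\lc(h_{j(e)})a_e$, every object $i$ satisfies
\begin{equation}\label{E:rel}
\sum_{e:\,i(e)=i}\alpha_e\,z^{\delta_e}f_{j(e)}=0 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $h_j^*$ be $(-1)^j$ times the minor of $C$ without row $j$. Then $h^{*T}C=0$, and the exponents of $h^*$ lie in $[0,K\Delta]^d$. By multilinearity in the rows,
\[
h_j^*=\sum_{\pi\text{ omitting }j}\pm z^{{\rm cost}(\pi)}\prod_i\det\big(a_e:e\in\pi,\ i(e)=i\big).
\]
The determinants are nonzero by (H2), and the cheapest assignment is unique by (H3). So $v(h_j^*)=\mu_j$. In particular any $K$ rows of $C$ are independent over the rational functions, and $h^*$ spans the left kernel.

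If $h$ has exponents in $[0,K\Delta]^d$, then $h^TC$ has exponents in $[0,(K+1)\Delta]^d$. By (H1), $\sum_jh_j(T)x_j=0$ is therefore equivalent to $h^TC=0$. Hence there is no solution for $m\le K$, and the solution for $m=K+1$ is a rational multiple of $h^*$. Dividing block $i$ of $h^TC=0$ by $z^{\nu_i+\sigma}$ gives (\ref{E:rel}).
\end{IEEEproof}

\subsection*{B. The tree of tight occurrences}

Regard each occurrence as an edge between its frame and its object. For ranks one, the next lemma describes the linkage tree of Sturmfels and Zelevinsky \cite{SZ}; see also \cite{RST}.

\begin{lemma}\label{L:tree}
(a) Even without (H3), an assignment is cheapest if and only if all its occurrences are tight.

(b) Under (H3), the tight occurrences form a spanning tree on the frames and objects, in which object $i$ has degree $r_i+1$.
\end{lemma}

\begin{IEEEproof}
(a) Let $e$ belong to a cheapest assignment $\pi$ omitting $m$, and put $j=j(e)$. Let $e'$ be any occurrence of the same object, let $l=j(e')$, and let $\pi'$ be a cheapest assignment omitting $l$. In the multigraph $(\pi-e)+\pi'+e'$, frames $j$ and $m$ have degree one, the other frames have degree two, and each object $i$ has degree $2r_i$.

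Split each object into vertices of degree two. The graph becomes a union of even cycles and one path of even length from $j$ to $m$. Colouring the edges alternately gives an assignment omitting $j$ and an assignment omitting $m$. Hence $\mu_m-\tau_e+\mu_l+\tau_{e'}\ge\mu_j+\mu_m$. This says $\delta_{e'}\ge\delta_e$ for all $e'$, so $e$ is tight.

By (\ref{E:slack}), the cost of an assignment omitting $m$ differs from its sum of $\delta_e$ by a quantity that depends only on $m$. So every tight assignment is cheapest.

(b) Suppose the tight graph is disconnected. Take a component, with $n'$ frames and total rank $r'$. Every component contains a frame. A tight assignment omitting a frame of our component gives $n'=r'+1$, and one omitting a frame outside it gives $n'=r'$. So the graph is connected.

Let $e$ be a tight occurrence of object $i$. Adding it to the tight assignment omitting $j(e)$ gives a tight set $\Omega$ that covers every frame once and has $r_i+1$ edges at $i$. Suppose $i$ has a tight edge $e'\notin\Omega$, and form $\Omega'$ from $e'$ in the same way. The sets $\Omega$ and $\Omega'$ differ and have equal degrees. So their symmetric difference contains a simple alternating cycle, possibly of length two.

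Switch $\Omega$ along this cycle to get $\Omega''\ne\Omega$. At most one edge at $i$ is replaced, so $\Omega$ and $\Omega''$ share an edge at $i$. Deleting it leaves two tight assignments that omit the same frame, contrary to (H3). Thus $i$ has degree $r_i+1$. A connected graph with $K+k$ edges on $K+1+k$ vertices is a tree.
\end{IEEEproof}

By (H2), each object $i$ has a slack occurrence. Let $e_i$ be the one of least slack and put $\gamma_i=\delta_{e_i}$. By (H3), $e_i$ is unique and the $\gamma_i$ are distinct.

\begin{lemma}\label{L:classes}
If $j\ne l$ are neighbours of object $i$ in the tree, there is $y\in\R^{r_i}$, orthogonal to the other tight $\alpha_e$ of that object, such that pairing (\ref{E:rel}) with $y$ gives
\begin{equation}\label{E:target}
f_j-f_l+\sum_{e\ {\rm slack},\ i(e)=i}\langle y,\alpha_e\rangle z^{\delta_e}f_{j(e)}=0,
\end{equation}
with all coefficients nonzero. For arbitrary frames $j\ne l$, the order $v(f_j-f_l)$ is the least $\gamma_i$ over the objects on the tree path from $j$ to $l$.
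\end{lemma}

\begin{IEEEproof}
Choose $y\ne0$ orthogonal to the $r_i-1$ other tight vectors. By (H2) it is orthogonal to no further $\alpha_e$ of object $i$. The constant term of (\ref{E:rel}) shows that the tight $\alpha_e$ sum to zero. Scaling $y$ therefore gives (\ref{E:target}), and hence $v(f_j-f_l)=\gamma_i$. For arbitrary frames, telescope along the path and use that the $\gamma_i$ are distinct.
\end{IEEEproof}

The values found in Step 2 are thus $\gamma_1,\dots,\gamma_k$. Two frames satisfy $v(f_j-f_l)\ge\gamma_i$ exactly when they stay connected after the objects with smaller $\gamma$ are deleted from the tree. Deleting object $i$ as well splits one component into $r_i+1$ disjoint subtrees. So Step 2 finds $r_i$, and each part $P_s$ contains exactly one neighbour of $i$.

\subsection*{C. Correctness of the peeling step}

\begin{lemma}\label{L:peel}
Run $s$ for object $i$ ends with exactly the terms of (\ref{E:target}), where $j$ and $l$ are the neighbours of $i$ in $P_s$ and $P_0$. It takes at most $(k+1)(E+1)$ steps, where $E$ is the number of occurrences.
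\end{lemma}

\begin{IEEEproof}
Call the terms of (\ref{E:target}) the true terms. We maintain the following invariant. The listed terms correspond to distinct true terms and agree with them in $c$ and $\delta$. The first two correspond to $f_j$ and $-f_l$, and have labels in $P_s$ and $P_0$. This holds initially, and label changes preserve it.

Subtracting (\ref{E:target}) from $F$ gives
\begin{equation}\label{E:F}
F=\sum_{\rm mislabelled}cz^\delta(f_{m'}-f_m)-\sum_{\rm missing}cz^\delta f_m ,
\end{equation}
where $m$ is the true label and $m'$ the listed one. By Lemma \ref{L:classes}, every summand is nonzero and its order has one of three forms, in which $e$ is a slack occurrence of object $i$:
\begin{enumerate}
\item[(i)] $\delta_e$, for a missing term;
\item[(ii)] $\delta_e+\gamma_u$, for a mislabelled term other than the first two;
\item[(iii)] $\gamma_u$ with $u\ne i$, for one of the first two terms.
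\end{enumerate}
These are the sums for the multisets $\{e\}$, $\{e,e_u\}$ and $\{e_u\}$. Different choices give different multisets. Indeed, the only other way to have $\{e,e_u\}=\{e',e_{u'}\}$ is $e=e_{u'}$ and $e'=e_u$, which forces $u=u'=i$ and $e=e'$. By (H3), all the values in (i)--(iii) are therefore distinct. The first two terms cannot produce the same $u$, since $P_s$ and $P_0$ lie in disjoint subtrees. Hence the summands of (\ref{E:F}) have distinct orders. In particular $F=0$ only if the list is correct.

Suppose the lowest summand comes from a mislabelled term. Giving that term its true label raises $v(F)$. So the algorithm makes some label change that raises $v(F)$.

Suppose instead that it comes from a missing term $cz^{\delta_e}f_m$. A permitted label change alters $F$ by a function whose order has the form (ii) or (iii). This order differs from $\delta_e$, so the change cannot raise $v(F)$. The algorithm therefore appends a term. Since $v(F)=\delta_e$ and $\lc(F)=-c$, this term is $cz^{\delta_e}f_1$. The invariant is preserved and $v(F)$ rises.

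So $v(F)$ increases strictly through the values (i)--(iii) until $F=0$. There are at most $(k+1)(E+1)$ such values.
\end{IEEEproof}

\subsection*{D. Proof of Theorem \ref{T:main}}

The vectors $y_1,\dots,y_{r_i}$ of the $r_i$ runs are the dual basis to the tight $\alpha_e$ of object $i$ in $P_1,\dots,P_{r_i}$. Let $Q$ be the invertible matrix with these rows. By Lemma \ref{L:peel}, Step 4 outputs each occurrence $e$ of object $i$ with its true frame, with coefficient $Qa_e$, and at position
\[
\delta_e-v(h_{j(e)})=\tau_e-\nu_i-\sigma .
\]
This is the true object, up to the changes allowed in Section II.

In Step 5, the cofactors of rows $1,\dots,K,t$ give a nonzero annihilator. By (H1), every annihilator $h'$ in the stated range is a relation among these rows. It has $h'_t\ne0$ because the first $K$ rows are independent. Such relations are unaffected by the allowed changes, so row $t$ is found correctly. If $C(T)$ is injective, the last linear system gives the true components.

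To see that injectivity is typical, give the occurrences of one assignment the standard basis vectors as coefficients, and set all other coefficients to zero. Then $K$ block rows of $C(T)$ form an invertible matrix. Its determinant is therefore a nonzero polynomial in the coefficients.

Finally, (H1) implies $K((K+1)\Delta+1)^d\le p$. So there are at most $np$ occurrences, and all linear systems and polynomials in the algorithm have polynomial size. \hfill$\blacksquare$

\section*{Appendix II: Typicality and the Sharp Threshold}

\subsection*{A. Proof of Proposition \ref{P:generic}}

(a) We argue as in the isolation lemma \cite{MVV}. If two assignments omitting $j$ are cheapest, some $e$ lies in just one of them. Given the other positions, the best assignment with $e$ and the best without $e$ tie for at most one value of $\tau_e$. Ties therefore have probability at most $(K+1)E\varphi$.

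Now fix two different multisets of at most two occurrences, and an occurrence $e$ with different multiplicities in them. Condition on all positions except $\tau_e$. Whenever $e$ is slack, Lemma \ref{L:tree}(a) shows that every $\mu_j$ is the minimum over assignments avoiding $e$. Each $\nu_i$ is then also attained away from $e$. On this event, $\delta_e-\tau_e$ and all other slacks do not depend on $\tau_e$. So the two sums agree for at most one such value of $\tau_e$. There are at most $(E+1)^4$ pairs of multisets, and $K+1\le E$.

(b) Put $\ell=(K+1)\Delta+1$. Let the Fourier transforms of the $K$ textures be the indicators of disjoint boxes of side $\ell$. On each box, the translates form a Kronecker product of $\ell\times\ell$ Vandermonde matrices with distinct nodes. So (H1) holds for these complex textures. Some minor is thus a nonzero polynomial in the textures, and it is nonzero at almost every real point. \hfill$\blacksquare$

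\subsection*{B. Proof of Theorem \ref{T:opt}}

(a) Choose the coefficients so that frame $j$ uses only the $j$th of the $K$ textures. Whatever the positions, $C(T)$ is then surjective. Hence it is surjective for almost all coefficients.

(b) We may assume (H2) and the injectivity of $C(T)$. Let $C^{(i)}$ be the block of object $i$, and $W_i$ its column space over the rational functions. Write $h$ for the cofactor vector $h^*$. We claim that, for almost all coefficients $a$,
\begin{equation}\label{E:pure}
w=(c_jz^{\sigma_j})_j,\quad c_j\in\R,\quad\sigma_j\in[0,\Delta]^d,\quad h^Tw=0
\quad\Longrightarrow\quad w\in W_i\text{ for some }i .
\end{equation}
The proof is a tangent space argument, as in the study of tensor identifiability \cite{CO}.

Fix the exponents $\sigma_j$, for which there are finitely many choices. The pairs $(a,c)$ that violate (\ref{E:pure}) form a semialgebraic set. If its projection to $a$ has positive measure, it has a smooth section $c(a)$ over some open set. At a point of this set write $w=Cu$, where the rational vector $u$ is nonzero in two different blocks $i$ and $i'$.

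Let $V$ be the real span of the functions $z^{\sigma_j}h_j$. Since $h^Tw=0$ and $c\ne0$, we have $\dim V\le K$. Differentiating $h^Tw=0$ and $h^TC=0$ with respect to $a$ gives
\[
h^T\dot Cu=-\dot h^Tw=h^T\dot w\in V .
\]
Choose a column $l$ in block $i$ with $u_l\ne0$, and vary only the coefficient in row $j$ and column $l$. This shows that $u_lz^{\tau_e}h_{j(e)}\in V$ for every occurrence $e$ of object $i$. The orders of these functions form a translate of $\Gamma_i=\{\delta_e:i(e)=i\}$. By Lemma \ref{L:tree} and (H3), $|\Gamma_i|=K+1-r_i$. The same holds for $i'$.

Functions of distinct orders are linearly independent, so the nonzero elements of $V$ have at most $K$ orders. Since $|\Gamma_i|+|\Gamma_{i'}|\ge K+2$, the two translates share two points. Thus a nonzero difference in $\Gamma_i$ equals a difference in $\Gamma_{i'}$. This contradicts (H3) and proves (\ref{E:pure}).

Now let $x=C'(T)b'$ be a competing representation. The left kernel of $C'$ is nonzero and has a basis made of minors of $C'$, whose exponents lie in $[0,K\Delta]^d$. These vectors annihilate the frames, so by (H1) they are multiples of $h$. Hence $h^TC'=0$.

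By (\ref{E:pure}), every real combination of the columns of one competing object lies in some $W_i$. A real vector space is not a finite union of proper subspaces, so they all lie in the same $W_i$. The block of that object is therefore $C^{(i)}U$. Here $U$ has Laurent polynomial entries, because $C^{(i)}$ has a maximal minor that is a nonzero monomial. By injectivity of $C(T)$, the textures of object $i$ are the sum of the corresponding $U(T)b'$ over the competing objects assigned to $i$. Applying $C^{(i)}(T)$ gives the assertion. \hfill$\blacksquare$

\section*{Appendix III: Analysis of Robust Unmixing}

We prove Theorem \ref{T:robust}. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide a factor $M^c$, where $c$ is absolute and independent of $c_0$. We choose $c_0$ large at the end.

Let $(i_s,g_s)$ be at most $2k$ distinct pairs with $g_s\in\Sigma^2$. Multiplying by each $(g_sY_{i_s})^T$ and using (A2) gives
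\begin{equation}\label{E:indep}
\Big\|\sum_sg_sB_{i_s}u_s\Big\|\gtrsim\sum_s\|u_s\| .
\end{equation}
Since $\|B_l\|\ge M^{-1}$, condition (A3) implies that, for $l\ne i$,
\begin{equation}\label{E:spread}
g_{ij}^{-1}g_{lj}\text{ takes any given value in at most }O(\epsilon)n\text{ frames}.
\end{equation}
The clean frame $x_j^\circ=\sum_ig_{ij}B_ia_{ij}$ has entries of magnitude at most $M^3/\sqrt p$. So (A4) gives $\|\bar x_j-x_j^\circ\|\lesssim\sqrt\epsilon$.

\subsection*{A. The regression finds the relative motions}

Fix $t$. Write $\langle c,c'\rangle=\avg_j\sum_gc_j(g)c'_j(g)$, and define
\[
c_j^*(g)=\sum_i\langle a_{it},a_{ij}\rangle\,\mathbf 1\{g=g_{it}g_{ij}^{-1}\}.
\]

\begin{lemma}\label{L:reg}
The solution of Step 1 satisfies $\|c-c^*\|\lesssim\eta$.
\end{lemma}

\begin{IEEEproof}
Write $g_{ij}^{-1}x_j^\circ=B_ia_{ij}+o_{ij}$. By (A3), $\|\avg_jo_{ij}o_{ij}^T\|\lesssim\epsilon$. The normalization of the coefficients and the Cauchy--Schwarz inequality give
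\[
\avg_j\sum_gc_j^*(g)\,gx_j^\circ=\sum_ig_{it}\avg_j\langle a_{it},a_{ij}\rangle(B_ia_{ij}+o_{ij})=x_t^\circ+O(\sqrt\epsilon).
\]
Also $\|c_j^*\|_1\le kM^2\le M^3$. So $c^*$ is feasible.

Put $y=\sum_ig_{it}Y_ia_{it}$. By (A2), $\langle y,g\bar x_j\rangle=c_j^*(g)+O(\sqrt\epsilon)$ for all $j$ and all $g\in\Sigma^2$. Every feasible $c'$ therefore satisfies $\langle c',c^*\rangle=\langle y,\bar x_t\rangle+O(\epsilon^{1/3})$. Apply this to $c$ and to $c^*$. Since $\|c\|\le\|c^*\|$,
\[
\|c-c^*\|^2=\|c\|^2-\|c^*\|^2-2\langle c-c^*,c^*\rangle\lesssim\epsilon^{1/3}.
\]
The same bound holds if the program is solved only to accuracy $\epsilon$.
\end{IEEEproof}

\subsection*{B. Exact trajectories}

By Lemma \ref{L:reg}, replacing $c$ by $c^*$ changes $R_t$ by $O(\eta)$. By (\ref{E:spread}), the $k$ elements $g_{it}g_{ij}^{-1}$ are distinct in all but $O(\epsilon)n$ frames. Using the bound on $o_{ij}$ once more,
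\[
R_t=\sum_ig_{it}B_i\Lambda_{it}B_i^Tg_{it}^T+O(\eta),\qquad
\Lambda_{it}=\avg_j\langle a_{it},a_{ij}\rangle^2a_{ij}a_{ij}^T\succeq M^{-3}I,
\]
where the last inequality is (A1). By (\ref{E:indep}), the main term has rank $K$ and its nonzero eigenvalues are $\gtrsim1$. By the Davis--Kahan theorem, $\hat\Pi_t$ is within $O(\eta)$ of the projector $\Pi_t$ onto $\bigoplus_ig_{it}\col B_i$.

Let $N_{t,g}$ be $\hat N_{t,g}$ with the exact projectors. It vanishes on the sum of the spaces $\col B_i$ with $g_{it}=g$. Conversely, suppose $u^TN_{t,g}u\le\rho^2$. Then $u$ is within $\rho$ of a vector $\sum_iB_iu_i$ and of a vector $\sum_ig^{-1}g_{it}B_iu'_i$. By (\ref{E:indep}), $\|u_i\|\lesssim\rho$ whenever $g_{it}\ne g$. So that sum of spaces is the whole kernel, and the other eigenvalues are $\gtrsim1$. The near-kernels therefore have the right dimensions and are within $O(\eta)$ of the kernels.

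By (\ref{E:spread}), some frame has $k$ distinct values $g_{it}$. Hence Step 3 chooses such a frame, and $U_i$ is within $O(\eta)$ of $\col B_i$. The norm of $\hat N_{j,g}$ on $U_i$ is $O(\eta)$ if $g=g_{ij}$, and is $\gtrsim1$ otherwise by (\ref{E:indep}). Thus all $g_{ij}$ are correct. Applying (\ref{E:indep}) frame by frame also gives $\|L^0-L\|_F\lesssim\eta\sqrt n$.

\subsection*{C. Convergence of the refinement}

Let $\mathcal T$ be the tangent space at $L$. Its elements can be written as $D_i=Z_iA_i^T+B_iV_i^T$ with $V_i^TA_i=0$. Then $\|D\|_F^2$ is comparable to $n\|Z\|_F^2+\|V\|_F^2$.

\begin{lemma}\label{L:tangent}
For $D\in\mathcal T$ we have $\|\mathcal GD\|_F\gtrsim\|D\|_F$. If a set $\Omega$ contains at most a fraction $3\epsilon$ of every line, then $\|(\mathcal GD)_\Omega\|_F\lesssim\sqrt\epsilon\,\|D\|_F$.
\end{lemma}

\begin{IEEEproof}
The $Z$ part of $\mathcal GD$ has squared norm $\gtrsim n\|Z\|_F^2$ by (A5). The $V$ part has squared norm $\gtrsim\|V\|_F^2$ by (\ref{E:indep}). Their inner product is a sum over pairs of objects, and the pairs $(i,i)$ vanish because $V_i^TA_i=0$. Let $v_{lj}^T$ be the rows of $V_l$. For $l\ne i$, (A3) gives
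\[
\Big|\sum_j\langle Z_ia_{ij},g_{ij}^{-1}g_{lj}B_lv_{lj}\rangle\Big|\le M\sqrt{\epsilon n}\,\|Z_i\|_F\|V_l\|_F .
\]
This proves the first bound.

On the track of pixel $u$ of object $i$, the contribution of $Z_iA_i^T$ to each entry is at most $M$ times the norm of row $u$ of $Z_i$. In frame $j$, the contribution of $B_iV_i^T$ to each entry is at most $M\|v_{ij}\|/\sqrt p$. Summing squares over $\Omega$, by tracks and by frames respectively, gives the second bound.
\end{IEEEproof}

\begin{lemma}\label{L:thr}
For every matrix $H$, the matrix $\mathcal H(S+H)-S$ occupies at most a fraction $3\epsilon$ of every line, and has Frobenius norm at most $(1+\sqrt{k+1})\|H\|_F$.
\end{lemma}

\begin{IEEEproof}
The support bound is immediate. The difference equals $H$ on kept entries, equals $H-(S+H)$ on dropped entries in the support of $S$, and vanishes elsewhere.

A dropped entry in the support of $S$ fails the test on some line $\lambda$, where $m=\lfloor\epsilon|\lambda|\rfloor\ge1$. At least $m$ entries of $\lambda$ outside the support of $S$ are then as large as it. So its square in $S+H$ is at most $\|H_\lambda\|^2/m$. Each line is charged at most $m$ times, and $\sum_\lambda\|H_\lambda\|^2=(k+1)\|H\|_F^2$.
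\end{IEEEproof}

Put $d_m=\|L^m-L\|_F$ and $\rho=\sqrt\eta$. Suppose $d_m\le\rho\sqrt n$, as holds for $m=0$. Let $\mathcal T_m$ be the tangent space at $L^m$, and $\mathcal P_m$ the projector onto it.

The least nonzero singular value of $L_i$ is at least $\sqrt n/M$. So the row and column spaces of $L_i^m$ are within $O(\rho)$ of those of $L_i$. Consequently Lemma \ref{L:tangent} holds on $\mathcal T_m$ with $\rho$ in place of $\sqrt\epsilon$. If $P$ and $P'$ project onto the column and row spaces of $L_i^m$, then
\[
(L-\mathcal P_mL)_i=(I-P)L_i(I-P')=(I-P)P_{\col L_i}(L_i-L_i^m)(I-P').
\]
Hence $\|L-\mathcal P_mL\|_F\lesssim\rho d_m$.

For the least squares solution $D$, the matrix $\mathcal G(D-\mathcal P_mL)$ is the orthogonal projection onto $\mathcal G\mathcal T_m$ of
\[
\mathcal G(L-\mathcal P_mL)+G+(S-S^m).
\]
By Lemma \ref{L:thr}, $S-S^m$ is sparse on every line and has norm $O(d_m+\|G\|_F)$. By Lemma \ref{L:tangent} on $\mathcal T_m$, its projection is smaller by a factor $O(\rho)$. Therefore $\|D-L\|_F\lesssim\rho d_m+\|G\|_F$. Truncation at most doubles this error. For large $c_0$ we obtain
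\[
d_{m+1}\le d_m/2+O(\|G\|_F).
\]
Since $\|G\|_F\le\epsilon\sqrt n$, the hypothesis $d_m\le\rho\sqrt n$ persists. Iterating proves Theorem \ref{T:robust}. \hfill$\blacksquare$

\begin{thebibliography}{99}\small
\bibitem{ZT} T. Zhou and D. Tao, ``Unmixing incoherent structures of big data by randomized or greedy decomposition,'' arXiv:1309.0302, 2013.
\bibitem{CSPW} V. Chandrasekaran, S. Sanghavi, P. Parrilo and A. Willsky, ``Rank-sparsity incoherence for matrix decomposition,'' \emph{SIAM J. Optim.}, 2011.
\bibitem{CLMW} E. Cand\`es, X. Li, Y. Ma and J. Wright, ``Robust principal component analysis?'' \emph{J. ACM}, 2011.
\bibitem{RASL} Y. Peng, A. Ganesh, J. Wright, W. Xu and Y. Ma, ``RASL: Robust alignment by sparse and low-rank decomposition for linearly correlated images,'' \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 2012.
\bibitem{HHL} R. Harshman, S. Hong and M. Lundy, ``Shifted factor analysis, Part I: Models and properties,'' \emph{J. Chemometrics}, 2003.
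\bibitem{sPOD} J. Reiss, P. Schulze, J. Sesterhenn and V. Mehrmann, ``The shifted proper orthogonal decomposition: A mode decomposition for multiple transport phenomena,'' \emph{SIAM J. Sci. Comput.}, 2018.
\bibitem{OG} L. Omlor and M. Giese, ``Anechoic blind source separation using Wigner marginals,'' \emph{J. Mach. Learn. Res.}, 2011.
\bibitem{YW} D. Yellin and E. Weinstein, ``Criteria for multichannel signal separation,'' \emph{IEEE Trans. Signal Process.}, 1994.
\bibitem{HAG} A. Heurtebise, P. Ablin and A. Gramfort, ``MultiView independent component analysis with delays,'' arXiv:2312.00484, 2023.
\bibitem{YR} \"O. Y{\i}lmaz and S. Rickard, ``Blind separation of speech mixtures via time-frequency masking,'' \emph{IEEE Trans. Signal Process.}, 2004.
\bibitem{DG} A. Degleris and N. Gillis, ``A provably correct and robust algorithm for convolutive nonnegative matrix factorization,'' arXiv:1906.06899, 2019.
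\bibitem{XLTK} G. Xu, H. Liu, L. Tong and T. Kailath, ``A least-squares approach to blind channel identification,'' \emph{IEEE Trans. Signal Process.}, 1995.
\bibitem{GL} A. Gorokhov and P. Loubaton, ``Subspace-based techniques for blind separation of convolutive mixtures with temporally correlated sources,'' \emph{IEEE Trans. Circuits Syst. I}, 1997.
\bibitem{AGM} S. Arora, R. Ge and A. Moitra, ``New algorithms for learning incoherent and overcomplete dictionaries,'' \emph{COLT}, 2014.
\bibitem{AV} P. Awasthi and A. Vijayaraghavan, ``Towards learning sparsely used dictionaries with arbitrary supports,'' arXiv:1804.08603, 2018.
\bibitem{NW} A. Novikov and S. White, ``Dictionary learning for the almost-linear sparsity regime,'' \emph{ALT}, 2023.
\bibitem{HA} F. Huang and A. Anandkumar, ``Convolutional dictionary learning through tensor factorization,'' arXiv:1506.03509, 2015.
\bibitem{CK} J. Costeira and T. Kanade, ``A multibody factorization method for independently moving objects,'' \emph{Int. J. Comput. Vis.}, 1998.
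\bibitem{YPCC} X. Yi, D. Park, Y. Chen and C. Caramanis, ``Fast algorithms for robust PCA via gradient descent,'' \emph{NIPS}, 2016.
\bibitem{CCW} H. Cai, J.-F. Cai and K. Wei, ``Accelerated alternating projections for robust principal component analysis,'' \emph{J. Mach. Learn. Res.}, 2019.
\bibitem{SZ} B. Sturmfels and A. Zelevinsky, ``Maximal minors and their leading terms,'' \emph{Adv. Math.}, 1993.
\bibitem{RST} J. Richter-Gebert, B. Sturmfels and T. Theobald, ``First steps in tropical geometry,'' \emph{Contemp. Math.}, vol. 377, 2005.
\bibitem{MVV} K. Mulmuley, U. Vazirani and V. Vazirani, ``Matching is as easy as matrix inversion,'' \emph{Combinatorica}, 1987.
\bibitem{CO} L. Chiantini and G. Ottaviani, ``On generic identifiability of 3-tensors of small rank,'' \emph{SIAM J. Matrix Anal. Appl.}, 2012.
\end{thebibliography}

\end{document}
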